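# Tight Bounds for Greedy Entity Identification with Multi-Valued Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakaravarthy, Pandit, Roy, Awasthi and Mohania studied the greedy algorithm that identifies one of $N$ entities by always testing the attribute that distinguishes the most pairs. For equally likely entities and unit-cost tests they proved a ratio of $r_K(1+\ln N)$, where $r_K$ is an inverse Ramsey number of the branching factor $K$. We determine the worst-case ratio in this setting, with $K$ unrestricted, up to an additive constant. It is
$$\frac{\log_2 N}{3\sqrt2-2}\pm O(1).$$
For non-uniform distributions the upper bound grows by at most $\ln(p_{\max}/p_{\min})$, and the coefficient of that term is also optimal. For uniform distributions and $2\le K\le N$, the ratio is $\Theta(\log N/\log(2\log_K N))$. The same authors also gave a black-box algorithm that writes attribute values in binary. With the binary greedy algorithm as its subroutine, we show that its ratio on uniform distributions is $\Theta(\log K\log N/\log\log N)$.

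**Keywords:** Decision tree, Greedy algorithm, Lower bound

## 1. INTRODUCTION

Suppose that a technician must locate a fault by running tests, each of which has several possible outcomes. A natural plan is to run the test that tells apart the most pairs of remaining candidates, and to repeat. This is the test whose outcome has the largest Gini impurity, and in active learning the rule is known as generalized binary search. We ask exactly how far from optimal it can be.

**Problem Statement.** The input is a table with $N$ distinct rows, called *entities*, and a probability distribution on them. The columns are *attributes*, and the *branching factor* $K$ bounds the number of values in a column. A decision tree tests attributes, at unit cost each, until the entity is determined. The $\mathcal{DT}$ problem is to minimize the expected number of tests. The $\mathcal{UDT}$ problem is its restriction to the uniform distribution.

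**Previous results.** Adler and Heeringa [1] proved a ratio of $1+\ln N$ for binary $\mathcal{UDT}$. Chakaravarthy et al. [2] extended their analysis to multi-valued attributes, losing a factor $r_K$. This is the least number of colors in an edge coloring of the complete graph on $K$ vertices with no monochromatic triangle.

Guillory and Bilmes [9] proved a ratio of $O(\log(1/p_{\min}))$ for every $K$. Golovin and Krause [8] stated the bound $1+\ln(1/p_{\min})$, but the general theorem from which they derived it had a flawed proof [14]. Later analyses [4, 6] give bounds with leading constants 4 and 2; see the summary in [17].

The largest lower bound that we know of for the greedy algorithm on $\mathcal{UDT}$ is $\Omega(\log N/\log\log N)$ [5, 7, 12, 13].

**Our results.** Logarithms are to base 2, and
$$\gamma=3\sqrt2-2=2.2426\ldots$$
Our main result is that the worst-case ratio of the greedy algorithm on $\mathcal{UDT}$ lies between $(\log N)/\gamma-8$ and $(\log N)/\gamma+106$. The leading term is about $0.6433\ln N$. The table below lists all our bounds. They hold however ties are broken.

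| Algorithm and problem | Upper bound | Lower bound |
|---|---|---|
| Greedy, $\mathcal{UDT}$, $K$ unrestricted | $(\log N)/\gamma+106$ | $(\log N)/\gamma-8$ |
| Greedy, $\mathcal{DT}$ | $(\log N)/\gamma+\ln\frac{p_{\max}}{p_{\min}}+106$ | neither leading coefficient can be reduced |
| Greedy, $\mathcal{DT}$ | $1+\ln(1/p_{\min})$ | $(1-o(1))\ln(1/p_{\min})$ |
| Greedy, $\mathcal{UDT}$, $2\le K\le N$ | $O(\log N/\log(2\log_KN))$ | same order |
| Black-box over binary greedy, $\mathcal{UDT}$, $2\le K\le N$ | $O(\log K\log N/\log\log N)$ | same order |

The constant $\gamma$ has a simple origin. Consider an attribute that identifies a $1-1/\sqrt2$ fraction of the entities outright and is constant on the rest. It distinguishes about as many pairs as an even two-way split. Four such attributes identify every entity in $\gamma$ tests on average, whereas even splits need $\log N$ tests. Most of our work goes into showing that no other table is worse.

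**Related Work and Techniques.** A different greedy rule, which minimizes the largest branch, was studied in [3, 13]. For that rule Li, Liang and Mussmann [13] proved a ratio of $O(\log N/\log C^*)$ on $\mathcal{UDT}$, where $C^*$ is the optimal average depth. Their weighted bound also has an additive term $\ln(p_{\max}/p_{\min})$. The two rules agree on binary tables, so the case $K=2$ of the last two rows above is known. Section 3.3 borrows their idea of paying for balanced nodes with entropy.

Section 3.1 uses the grouping of pairs by separators from [1, 2] and a monotonicity property from [9]. The examples in Sections 4.2 and 4.3 adapt known ones, as indicated there. The sharp upper bound needs two further ingredients: a lower bound on depth that is asymptotically exact at the critical impurity, and a potential that accounts for the correlation between the greedy branches and the optimal depths.

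## 2. PRELIMINARIES

Let $\mathcal E$ be the set of entities, with $N\ge2$. Scale the probabilities to real weights $w(x)$ whose minimum is 1. The total weight is then $W=1/p_{\min}$ and the largest weight is $M=p_{\max}/p_{\min}$. The cost $w(T)$ of a tree $T$ is the weighted sum of its leaf depths. For unit weights we write $|T|$.

For an attribute $a$ and a set $U\subseteq\mathcal E$, let $P_a(U)$ be the sum of $w(x)w(y)$ over the unordered pairs in $U$ that $a$ distinguishes. If $U_1,U_2,\ldots$ are the classes into which $a$ divides $U$, put
$$G_a(U)=\frac{2P_a(U)}{w(U)}=w(U)-\sum_i\frac{w(U_i)^2}{w(U)},\qquad G_a(\emptyset)=0.$$
On a set $S$, the greedy algorithm tests an attribute maximizing $P_a(S)$ and recurses on the classes.

**Proposition 2.1.** *If $U\subseteq S$, then $G_a(U)\le G_a(S)$. If $P_a(U)>0$, then $G_a(U)\ge1$.*

*Proof.* The inequality $(x+y)^2/(u+v)\le x^2/u+y^2/v$ gives $G_a(S)\ge G_a(U)+G_a(S\setminus U)$. If $P_a(U)>0$, every member of $U$ is distinguished from another member, whose weight is at least 1. Hence $2P_a(U)\ge w(U)$. □

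Let $\mathcal T$ be the greedy tree and $\mathcal T^*$ an optimal tree. We identify a node of $\mathcal T$ with the set $S$ of entities reaching it. Its children are denoted $S_c$, and we put
$$p_c=\frac{w(S_c)}{w(S)},\qquad g=1-\sum_cp_c^2 .$$
We call $g$ the *impurity* of the node. Let $\mathrm{cost}(S)$ be the sum of $w(S')$ over the internal nodes $S'$ in the subtree rooted at $S$. Thus $\mathrm{cost}(\mathcal E)=w(\mathcal T)$.

Let $d(x)$ be the depth of $x$ in $\mathcal T^*$, and let $D(S)=\sum_{x\in S}w(x)d(x)$. Thus $D(\mathcal E)=w(\mathcal T^*)$.

We write $H(p)$ for Shannon entropy. The Rényi entropy
$$H_\alpha(p)=\frac{1}{1-\alpha}\log\sum_cp_c^\alpha$$
is non-increasing in $\alpha$. Finally, $t_+=\max(t,0)$.

## 3. ANALYSIS OF THE GREEDY ALGORITHM

Section 3.1 proves a general bound. Section 3.2 uses it on small subtrees to obtain the sharp bound, and Section 3.3 takes the branching factor into account.

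### 3.1 Removing the Ramsey Factor

**Theorem 3.1.** *Every node $S$ of $\mathcal T$ satisfies $\mathrm{cost}(S)\le(1+\ln w(S))D(S)$. In particular, the greedy algorithm has ratio at most $1+\ln W$ for every $K$.*

*Proof.* Define the concave function $\psi(u)=u$ for $0\le u\le1$ and $\psi(u)=1+\ln u$ for $u\ge1$. For an internal node $z$ of $\mathcal T^*$, let $Z$ be its set of entities, and write $P_z,G_z$ for the functions belonging to its attribute. Put
$$\Psi(S)=\sum_z w(S\cap Z)\,\psi(G_z(S\cap Z)).$$
This vanishes on singletons. Since $\sum_zw(S\cap Z)=D(S)$, it is at most $(1+\ln w(S))D(S)$. So it suffices to show that $\Psi(S)-\sum_c\Psi(S_c)\ge w(S)$ at each internal node $S$.

Let $a$ be the attribute tested at $S$. Fix $z$, and put $U=S\cap Z$, $U_c=S_c\cap Z$ and $u=G_z(U)$. If $u=0$, all the terms belonging to $z$ vanish. Otherwise $1\le u\le G_z(S)\le G_a(S)$, by Proposition 2.1 and the greedy choice. The tangent bound $\psi(v)\le\psi(u)+(v-u)/u$ then gives
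$$w(U)\psi(u)-\sum_cw(U_c)\psi(G_z(U_c))\ \ge\ \frac{2\left(P_z(U)-\sum_cP_z(U_c)\right)}{G_a(S)}.$$
Each pair is separated at exactly one node $z$ of $\mathcal T^*$. The numerators therefore sum to $2P_a(S)$, and $2P_a(S)/G_a(S)=w(S)$. □

### 3.2 The Sharp Bound

**Theorem 3.2.** *For every table and every distribution,*
$$w(\mathcal T)\le\left(\frac{\log N}{\gamma}+\ln M+106\right)w(\mathcal T^*).$$

The proof weighs two effects against each other. If a node has small impurity, its entities are deep in $\mathcal T^*$. If it has large impurity, the greedy test gains much information. For $0<g\le1$, define
$$\delta(g)=1-\sqrt{1-g},\qquad\Lambda(g)=\sum_{j\ge0}(1-j\delta(g))_+ .$$
This is the average depth when each successive test identifies a further $\delta(g)$ fraction of the entities. Note that $\Lambda(1/2)=\gamma$.

For a node $S$, let $t_j$ be the fraction of its weight carried by entities with $d(x)\ge j$, and let $s=M/w(S)$. The next two lemmas quantify the two effects. They are proved in the Appendix.

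**Lemma 3.3.** *Let $S$ be an internal node with $s\le1/20$ and $g\le4/5$. There is an integer $J\ge1$ such that $C=\sum_{j=1}^Jt_j$ satisfies $C\ge J/3$ and $C\ge(1-10s)\Lambda(g)$.*

**Lemma 3.4.** *Every distribution $p$ with $g=1-\sum_cp_c^2>0$ satisfies $\Lambda(g)H_{21/20}(p)\ge\gamma$. Also, $\Lambda(g)\ge1/g$.*

These lemmas suggest the potential $D(S)\log w(S)$. However, deep entities might tend to take the heavy branch and so gain little information. We correct for this with
$$Q(S)=w(S)\sum_{j\ge1}t_j(1-t_j),$$
which satisfies $0\le Q(S)\le D(S)$. For $\alpha>1$, define
$$\Delta_\alpha(S)=\sum_cD(S_c)\log\frac1{p_c}+\frac5{\alpha-1}\Big(Q(S)-\sum_cQ(S_c)\Big).$$

**Lemma 3.5.** *Both terms of $\Delta_\alpha(S)$ are nonnegative, and $\Delta_\alpha(S)\ge w(S)H_\alpha(p)$. If $s\le1/20$ and $g\le4/5$, then*
$$\Delta_\alpha(S)\ge(1-10s)\,w(S)\,\Lambda(g)\,H_\alpha(p).$$

*Proof.* Let $J\ge1$ be any integer for which $C=\sum_{j\le J}t_j\ge J/3$. We show that $\Delta_\alpha(S)\ge w(S)\,C\,H_\alpha(p)$. The two bounds follow by taking $J=1$, for which $C=1$, and by taking $J$ from Lemma 3.3.

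Let $t_{jc}$ be the value of $t_j$ for $S_c$, and let $C_c=\sum_{j\le J}t_{jc}$. Since $t_j=\sum_cp_ct_{jc}$, the numbers $r_c=p_cC_c/C$ form a distribution. By Cauchy–Schwarz and $\ln x\le x-1$,
$$\begin{aligned}\frac{Q(S)-\sum_cQ(S_c)}{w(S)}&=\sum_{j,c}p_c(t_{jc}-t_j)^2\ \ge\ \sum_cp_c\frac{(C_c-C)^2}{J}\\&\ge\frac C3\Big(\sum_c\frac{r_c^2}{p_c}-1\Big)\ \ge\ \frac C5\sum_cr_c\log\frac{r_c}{p_c}.\end{aligned}$$
Moreover, $D(S_c)\ge w(S_c)C_c=w(S)Cr_c$. Therefore
$$\Delta_\alpha(S)\ge\frac{w(S)C}{\alpha-1}\sum_cr_c\log\frac{r_c}{p_c^\alpha}\ge w(S)\,C\,H_\alpha(p),$$
where the last step is the log-sum inequality. □

**Proof of Theorem 3.2:** Take $\alpha=21/20$. Every internal node with $s\le1/20$ satisfies
$$\Delta_\alpha(S)\ge(1-10s)\,\gamma\,w(S).\tag{1}$$
For $g\le4/5$ this follows from Lemmas 3.4 and 3.5. For $g>4/5$ it follows from Lemma 3.5, since $H_\alpha(p)\ge H_2(p)\ge\log5>\gamma$.

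Define a continuous function $f$ by $f(t)=1+\ln t$ for $1\le t\le40M$, and
$$f'(t)=\frac{1+20M/t}{\gamma\,t\ln2}\qquad\text{for }t>40M.$$
Since $1.5<\gamma\ln2$, the function $tf'(t)$ is non-increasing. We prove by induction from the leaves that
$$\mathrm{cost}(S)\le\Phi(S):=f(w(S))D(S)+100\,Q(S).$$

If $w(S)\le40M$, this follows from Theorem 3.1. Otherwise $s<1/40$, and the monotonicity of $tf'(t)$ gives
$$f(w(S))-f(w(S_c))\ge\frac{1+20s}\gamma\log\frac1{p_c}.$$
As $(1+20s)/\gamma\le1$, Equation 1 yields
$$\Phi(S)-\sum_c\Phi(S_c)\ge\frac{1+20s}{\gamma}\Delta_\alpha(S)\ge(1+20s)(1-10s)\,w(S)\ge w(S).$$
This completes the induction. Finally, $Q(\mathcal E)\le D(\mathcal E)$, and $W\le NM$ gives $f(W)\le(\log N)/\gamma+\ln M+6$. □

### 3.3 Bounded Branching Factor

**Theorem 3.6.** *On $\mathcal{UDT}$ instances with branching factor at most $K$, where $2\le K\le N$, the greedy algorithm has ratio at most*
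$$\frac{12\log N}{\log(2\log_KN)}+60 .$$

*Proof.* Let $C^*=|\mathcal T^*|/N$. The entropy bound gives $C^*\ge\log_KN\ge1$. Put $\lambda=\log(2C^*)$ and $\alpha=1+1/\lambda$. At an internal node let $b=1-\max_cp_c$, so that $g/2\le b\le g$. We bound $\sum|S|$ separately over three kinds of internal nodes.

*Nodes with $|S|<20$.* Each entity lies in fewer than 20 of these, so they contribute at most $20|\mathcal T^*|$.

*Nodes with $g>2^{-\lambda}$.* Here $b\ge2^{-\lambda-1}$. If $b\le1/2$, then $H(p)$ is at least the binary entropy of $b$, and otherwise $H(p)\ge1$. In either case $H(p)\ge\lambda2^{-\lambda-1}=\lambda/(4C^*)$. The sum of $|S|H(p)$ over all internal nodes telescopes to $N\log N$. So these nodes contribute at most $4|\mathcal T^*|(\log N)/\lambda$.

*The remaining nodes.* Here $b\le2^{-\lambda}$, so $\sum_cp_c^\alpha\le1-b+b^\alpha\le1-b/2$. Hence $H_\alpha(p)\ge\lambda g/4$, and Lemmas 3.4 and 3.5 give $\Delta_\alpha(S)\ge\lambda|S|/8$. The sum of $\Delta_\alpha(S)$ over all internal nodes telescopes to at most $(\log N+5\lambda)|\mathcal T^*|$. So these nodes contribute at most $(8(\log N)/\lambda+40)|\mathcal T^*|$. □

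## 4. LOWER BOUNDS

We first match Theorem 3.2 on uniform instances. We then treat weights, bounded branching factors and the black-box algorithm.

### 4.1 The $\mathcal{UDT}$ Problem

**Theorem 4.1.** *For every $N\ge2$ there is a $\mathcal{UDT}$ instance with $N$ entities on which $|\mathcal T|\ge((\log N)/\gamma-8)\,|\mathcal T^*|$.*

We make the greedy algorithm perform a binary search. Its tests will win by a narrow margin, so the rounding errors must be controlled in every interval that it visits.

*Proof.* The statement is trivial for $N<2^{17}$, so assume $N\ge2^{17}$. Let $\delta_0=1-1/\sqrt2$, and number the entities $0,\ldots,N-1$.

Call an integer $t$ a *cut point* if the fractional part of $\delta_0t$ is at most $0.1$. Since $7\delta_0=2.0502\ldots$, one of $t,t+7,\ldots,t+133$ is always a cut point. A *segment* is an interval $[t,t')$ of entities in which $t$ is a cut point and $t'$ is a cut point or $N$. For a segment of size $n$, the number $k=\lfloor\delta_0t'\rfloor-\lfloor\delta_0t\rfloor$ satisfies
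$$\delta_0n-1<k\le\delta_0n+0.1.\tag{2}$$

In each minimal segment, assign $k$ entities to each of groups 1, 2 and 3, and assign the rest to group 4. This is possible because $k\ge1$ forces $n\ge4$, and then $3k\le0.88n+0.3\le n$. By telescoping, every segment contains exactly $k$ members of each of the first three groups, for its own value of $k$.

The table has the following attributes.

- For $j=1,\ldots,4$, the attribute $a_j$ has value $x+1$ on each entity $x$ of group $j$, and value 0 elsewhere.
- For each cut point $0<t<N$, a binary *threshold* attribute tells whether $x\ge t$.

Testing $a_1,\ldots,a_4$ in order shows that $|\mathcal T^*|\le4N-6\lfloor\delta_0N\rfloor\le\gamma N+6$.

Now consider a segment of size $n\ge10^5$. By Equation 2, each group has at most $m=\delta_0n+0.1$ members in it. So each $a_j$ distinguishes at most
$$\frac{n^2-(n-m)^2-m}{2}\le\frac{n^2}4-0.075\,n$$
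pairs. Some cut point lies within distance 67 of the midpoint. Its threshold distinguishes at least $n^2/4-67^2$ pairs, which is strictly more. The greedy algorithm therefore divides the segment into two segments, each of size at least $n/2-67$.

By induction, every node at depth $i\le\log N-17$ is a segment of size at least $N/2^i-134\ge10^5$. Hence $|\mathcal T|\ge N(\log N-17)$. Dividing by $\gamma N+6$ proves the theorem. □

### 4.2 The $\mathcal{DT}$ Problem

The next example combines the standard bad instance for greedy set cover [11] with the heavy entity used in the hardness proof of [2].

**Theorem 4.2.** *There are binary instances with $W\to\infty$ and $N=O(\log^3W)$ on which the greedy ratio is at least $\ln W-O(\log\log W)$.*

*Proof.* Let $L\ge2$, $h=L(L-1)$ and $u_j=(L/(L-1))^{j-1}$. Take an $L\times h$ grid of entities, where those in column $j$ have weight $u_j$. Let $n$ be their total weight, and add an entity $\hat x$ of weight $M=hn$. The attributes are the indicators of the rows and of the columns. All of them are zero on $\hat x$.

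Suppose that $\hat x$ and columns $1,\ldots,j$ remain. Since $\hat x$ carries most of the weight, the greedy algorithm tests the heaviest row or column. This is column $j$, because $u_1+\cdots+u_j=Lu_j-(L-1)<Lu_j$. Thus $\hat x$ has depth $h$ in $\mathcal T$.

Testing the rows first costs at most $LM+(L+h)n\le(L+2)M$. The ratio is therefore at least $h/(L+2)\ge L-3$. Finally, $\ln W=L\pm O(\log L)$. □

Here $M\le W$ and $\log N=O(\log\log W)$. So neither the coefficient of $\ln W$ in Theorem 3.1 nor that of $\ln M$ in Theorem 3.2 can be reduced.

### 4.3 Bounded Branching Factor and the Black-Box Algorithm

Both remaining bounds use lopsided attributes, in the manner of [5, 13]. Fix integers $L\ge12$ and $k\ge1$ with $L^2k\le N^{3/4}$. Number the entities $0,\ldots,N-1$, and put entity $x$ in *group* $x\bmod L$. Call an attribute *narrow* if it is constant outside the union of one group and the first $k$ entities.

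Starting from $[0,N)$, recursively divide each interval of size $n\ge L^2k$ into its first $\lceil3n/L\rceil$ entities, called its *head*, and the remainder. The indicators of the heads are called *decoys*.

**Lemma 4.3.** *Consider a $\mathcal{UDT}$ instance whose attributes are the decoys and some narrow attributes. The top of the greedy tree is the recursive division above, and its nodes contribute at least $NL\log N/(16\log L)$ to the cost.*

*Proof.* Let $S$ be an interval of the division with size $n\ge L^2k$, and let $h$ be the size of its head. Since $h\le n/2$, its decoy distinguishes at least $1.5\,n^2/L$ pairs. A narrow attribute distinguishes at most $(n/L+1+k)n\le7n^2/(6L)$ pairs.

Every other decoy is either constant on $S$ or belongs to a subinterval of size at most $n-h$. In the second case its head is strictly smaller than $h$, because $3h/L\ge1$. So the greedy algorithm chooses the decoy of $S$.

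Each of these splits has $h/n\le4/L$, and hence entropy at most $(4\log L)/L$. The final intervals have size below $N^{3/4}$, so the sum of $|S|H(p)$ over the splits is at least $(N\log N)/4$. The bound follows. □

**Theorem 4.4.** *For $2\le K\le N$, the worst-case greedy ratio on $\mathcal{UDT}$ instances with branching factor at most $K$ is $\Theta(\log N/\log(2\log_KN))$.*

*Proof.* The upper bound is Theorem 3.6. For the lower bound we may assume that $N$ is large. Let $\tau=\lceil\log_KN\rceil$, $L=12\tau$ and $k=1$.

Add to the decoys, for each group, its indicator and $\tau$ *digit attributes*. These give the base-$K$ digits of $x$ on that group and are zero elsewhere. All the added attributes are narrow. Finding the group and then reading the digits shows that $|\mathcal T^*|\le2LN$. By Lemma 4.3 the ratio is at least $\log N/(32\log L)$. □

The black-box algorithm of [2] replaces each attribute by the $\lceil\log K\rceil$ bits of its value, where we number the values $0,\ldots,K-1$. It runs the binary greedy algorithm on the new table and then restores the original attributes in the resulting tree. The guarantee proved in [2] is $\lceil\log K\rceil(1+\ln N)$.

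**Theorem 4.5.** *For $2\le K\le N$ and $N\ge4$, the worst-case ratio of this algorithm on $\mathcal{UDT}$ instances with branching factor at most $K$ is $\Theta(\log K\log N/\log\log N)$.*

*Proof.* Encoding multiplies the optimum by at most $\lceil\log K\rceil$, and restoring the attributes does not increase the cost [2]. So the upper bound follows from Theorem 3.6 for binary tables.

For the lower bound we may assume that $N$ is large. We may also assume $K\le\sqrt N$, since reducing $K$ to $\lfloor\sqrt N\rfloor$ changes $\log K$ by at most a constant factor. Let $b=\lceil\log K\rceil$, $c=12\lceil\log N\rceil$, $L=bc$ and $k=K$. Index the groups by pairs $(e,i)$ with $0\le e<c$ and $0\le i<b$. The table consists of:

- the decoys;
- $\lceil\log N\rceil$ binary digit attributes for each group;
- the indicator of $x<K$;
- $c$ *selectors*. Selector $e$ has value $x$ on each entity $x<K$. On the other entities it has value $2^i$ in group $(e,i)$, for each $i$, and value 0 elsewhere.

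Each selector takes all $K$ values. To identify an entity, first test whether $x<K$. If so, one selector identifies it. If not, the selectors reveal its group and the digits identify it. Hence $|\mathcal T^*|\le2cN$.

After encoding, every attribute is a decoy or is narrow, so Lemma 4.3 applies. Restoring the original attributes leaves the decoy nodes unchanged. The ratio is thus at least $b\log N/(32\log L)$, and $L=O(\log^2N)$. □

## 5. RAMSEY NUMBERS AND THE ERDŐS CONJECTURE

The authors of [2] proposed a route to the conjecture of Erdős that $r_K=\Omega(\log K)$. It was to find instances on which their *rounded* greedy algorithm has ratio $\Omega(\log K\log N)$. Such instances are already excluded by [9]. The rounding in [2] ensures $M\le N^2$ and loses a factor of at most 2, so Theorem 3.2 gives the explicit ratio $5.3\ln N+212$ for every $K$.

The conjecture itself was recently disproved [15]; see also [16]. It is now known that $r_K=\Theta(\log K/\log\log K)$. By Theorem 4.5, the black-box algorithm therefore has ratio $\Theta(r_K\log N)$ on $\mathcal{UDT}$ when $K=N^{\Omega(1)}$. In this range, the expression proved in [2] for the greedy algorithm is the true order for their other algorithm.

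## 6. CONCLUSION AND OPEN PROBLEMS

We determined the worst-case ratio of the pair-counting greedy algorithm on $\mathcal{UDT}$ up to an additive constant. We also determined, up to constant factors, how its ratio and that of the black-box algorithm depend on $K$.

The instances of Theorem 4.1 have branching factor linear in $N$. We do not know the leading constant when $K=N^\theta$ for a fixed $\theta<1$. The two coefficients in Theorem 3.2 are shown to be optimal by different instances, so the exact leading constant for the rounded greedy algorithm is also open. Our arguments do not use tabular partitions, and they leave open the question in [2] of whether directed and undirected Ramsey numbers coincide.

## APPENDIX

## A. PROOFS

For $\delta>0$ and real $t$, let $V_\delta(t)=\sum_{j\ge0}(t-j\delta)_+$. On $t\ge0$ this is the linear interpolant of the convex function $t^2/(2\delta)+t/2$ at the multiples of $\delta$. Hence, for $t\ge0$,
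$$V_\delta(t)=t+V_\delta(t-\delta),\qquad V_\delta(t)\ge\frac{t^2}{2\delta}+\frac t2,\qquad V_\delta'(t)\le\frac t\delta+1,\tag{3}$$
the last wherever the derivative exists. Summing the arithmetic progression also gives
$$V_\delta(t)\ge\frac t2\Big\lceil\frac t\delta\Big\rceil.\tag{4}$$

### A.1 Proof of Lemma 3.3

Put $\ell=1-s$ and $\delta=\ell-\sqrt{\ell^2-g}$, so that $0<\delta<\ell$ and $g=\delta(2\ell-\delta)$. Write $V=V_\delta$.

The *mass* of a node $z$ of $\mathcal T^*$ is $m=w(S\cap Z)/w(S)$, and its *reduced mass* is $m'=(m-s)_+$. Leaves have reduced mass 0. Let $c_J(z)$ be the total mass of the internal nodes in the first $J$ levels of the subtree rooted at $z$.

*Claim:* $c_J(z)\ge V(\min(m',J\delta))$ for all $z$ and all $J\ge0$.

We use induction on $J$. The claim is trivial if $J=0$ or $m'=0$. Otherwise $z$ is internal. Let its children have masses $m_1\ge m_2\ge\cdots$, and put $t=\min(m',J\delta)$. By induction,
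$$c_J(z)\ge m+\sum_iV\big(\min(m_i',(J-1)\delta)\big).$$
If $m_1'\ge t-\delta$, this is at least $t+V(t-\delta)=V(t)$. So assume $m_1'<t-\delta$. Then each minimum above equals $m_i'$, and it suffices to prove
$$\sum_iV(m_i')\ge V(m'-\delta).\tag{5}$$

By the greedy choice, the attribute of $z$ has impurity at most $g$ on $S$. The sum of its squared class masses is largest if all the mass outside $Z$ joins the first class. Thus
$$1-g\le(1-m+m_1)^2+\sum_{i\ge2}m_i^2 .$$
We may assume $m_1\ge s$. If not, move mass from the other $m_i$ to $m_1$ until it equals $s$. This is possible since $m>s$. It preserves the inequality and changes no reduced mass.

Put
$$u=m-m_1=m'-m_1',\qquad\nu=\sum_{i\ge2}m_i',\qquad\sigma=\sum_{i\ge2}(m_i')^2 .$$
Then $\delta<u\le\ell$. Since $m_i^2\le(m_i')^2+2sm_i$, we have $1-g\le(1-u)^2+2su+\sigma$. This rearranges to
$$\sigma\ge(u-\delta)(2\ell-u-\delta).$$
On the other hand,
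$$\sigma\le m_1'\nu\le(\ell-u)\nu\le(2\ell-u-\delta)\nu/2,$$
so $u-\delta\le\nu/2$. Equation 3 and $m'\le\ell$ now give
$$V(m'-\delta)-V(m'-u)\le\frac{(u-\delta)(2\ell-u-\delta)}{2\delta}+(u-\delta)\le\frac\sigma{2\delta}+\frac\nu2\le\sum_{i\ge2}V(m_i').$$
This is Equation 5, and the claim is proved.

Apply the claim at the root with $J=\lceil\ell/\delta\rceil$. There $c_J=\sum_{j\le J}t_j=C$, so Equation 4 gives $C\ge V(\ell)\ge J\ell/2\ge J/3$.

It remains to compare $V(\ell)$ with $\Lambda(g)$. Let $\varphi(y)=y+\sqrt{y^2-g}$, so that $\delta=g/\varphi(\ell)$ and $\delta(g)=g/\varphi(1)$. For $0.95\le y\le1$ and $g\le0.8$, we have $\varphi(y)\ge1$ and $\varphi'(y)\le4$. Hence $\delta\le(1+4s)\delta(g)$.

For each of the $\lceil1/\delta(g)\rceil$ indices $j\ge0$ with $j\delta(g)<1$, it follows that $\ell-j\delta\ge1-j\delta(g)-5s$. By Equation 4 there are at most $2\Lambda(g)$ such indices. Summing over them gives $V(\ell)\ge(1-10s)\Lambda(g)$. □

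### A.2 Proof of Lemma 3.4

Let $\alpha=21/20$, $q=1-g$ and $\delta=\delta(g)=1-\sqrt q$. Equation 3 gives
$$g\Lambda(g)\ge(2-\delta)(1+\delta)/2\ge1,$$
which is the second assertion. For every $J\ge1$ we also have
$$\Lambda(g)\ge\Lambda_J(q):=J-\binom J2(1-\sqrt q).$$

**Case $q\le1/2$.** Put $y=\sqrt q$. Then $H_\alpha(p)\ge H_2(p)=2\log(1/y)$. If $y\le1/\sqrt5$, this already exceeds $\gamma$, and $\Lambda(g)\ge1$.

On $[1/\sqrt5,\,2/3]$ use $\Lambda_3=3y$, and on $[2/3,\,1/\sqrt2]$ use $\Lambda_4=6y-2$. In each case the product with $2\log(1/y)$ is concave in $y$, so it suffices to check the endpoints. The product exceeds 3 at $1/\sqrt5$, equals $4\log(3/2)>2.33$ at $2/3$, and equals $\gamma$ at $1/\sqrt2$.

**Case $q\ge1/2$.** We first reduce to two-point distributions; compare [10] for Shannon entropy. Let $p_1$ be the largest probability, and let $b=(1+\sqrt{2q-1})/2$. Since $p_1\ge q\ge1/2$ and $q\le p_1^2+(1-p_1)^2$, we have $b\le p_1<\sqrt q$. Jensen's inequality, applied to the other probabilities, gives $\sum_cp_c^\alpha\le F(p_1)$, where
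$$F(x)=x^\alpha+(1-x)^{2-\alpha}(q-x^2)^{\alpha-1}.$$

For $b\le x<\sqrt q$, put $m=(q-x^2)/(1-x)$ and $u=x/m$. Then $m\le1-x\le x$, so $u\ge1$, and
$$F'(x)=m^{\alpha-1}\left[\alpha u^{\alpha-1}-(2-\alpha)-2(\alpha-1)u\right].$$
The bracket vanishes at $u=1$ and decreases for $u\ge1$. Therefore
$$\sum_cp_c^\alpha\le F(b)=b^\alpha+(1-b)^\alpha=2^{1-\alpha}\sum_{k\ge0}\binom\alpha{2k}(2q-1)^k=:E(q).$$
All the coefficients are positive, so $E$ is convex on $[1/2,1]$.

Let $\kappa=(\alpha-1)\gamma\ln2=0.07772\ldots$ We must show that $E(q)\le\exp(-\kappa/\Lambda(g))$. The right side is at least each of the functions $\exp(-\kappa/\Lambda_J(q))$ for which $\Lambda_J\ge1$, and these are concave in $q$ in that range. Since $\Lambda(g)\ge1/g$, it is also at least the linear function $1-\kappa(1-q)$.

Use $J=4$ for $\delta\in[1/4,\,1-1/\sqrt2]$, $J=5$ for $\delta\in[1/5,1/4]$, $J=6$ for $\delta\in[1/7,1/5]$, and the linear function for $\delta\in[0,1/7]$. On each interval we compare a convex function of $q$ with a concave one, so only the endpoints need checking.

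| $\delta$ | $E(q)$ | Comparison functions used at this point |
|---|---|---|
| $1-1/\sqrt2$ | $2^{1-\alpha}$ | $e^{-\kappa/\gamma}=2^{1-\alpha}$ |
| $1/4$ | $<0.9692$ | $e^{-2\kappa/5}>0.9693$ |
| $1/5$ | $<0.9734$ | $e^{-\kappa/3}>0.9744$ |
| $1/7$ | $<0.9790$ | $e^{-7\kappa/27}>0.9800$ and $1-13\kappa/49>0.9793$ |
| $0$ | $1$ | $1$ |

The inequality holds at every endpoint, which proves the lemma. □
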